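# The QAP-Polytope and Its Decompositions into Smaller Copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jünger and Kaibel showed that fixing one row or one column decomposes the quadratic assignment polytope $\mathcal{QAP}_n$ into $n$ faces isomorphic to $\mathcal{QAP}_{n-1}$. We ask whether these $2n$ decompositions are the only ones. They are not: there are $2^{(1/2+o(1))n^2}$ of them, and for $n\ge 8$ we determine them all. The basis is a rigidity theorem. For $m\ge7$ and $n<2(m-3)(m-4)$, every combinatorial isomorphism from $\mathcal{QAP}_m$ onto a face of $\mathcal{QAP}_n$ is affine and arises by substituting gadgets for rows and columns. The bound on $n$ is asymptotically best possible. The new decompositions give branching rules whose subproblems are again quadratic assignment problems. For every inexact relaxation that includes the standard linear constraints and is compatible with fixing assignments, there are instances on which these rules need $O(n^2)$ subproblems, while branching on rows and columns needs $2^{\Omega(n)}$.

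**Keywords:** Quadratic Assignment Problem, QAP-Polytope, Faces, Branching

**MSC Classification:** 90C27, 90C57, 52B12

## 1 Introduction

The quadratic assignment problem (QAP) asks for a permutation $\tau$ of $\mathcal N=\{1,\dots,n\}$ that minimizes

$$\sum_i c_{i\tau(i)}+\sum_{i<k}d_{i\tau(i)k\tau(k)} .$$

From their star-transformation, Jünger and Kaibel (1997, Theorem 10) derived an "inductive construction" of the associated polytope $\mathcal{QAP}_n$. Sorting the permutations by $\tau(i)$, or by $\tau^{-1}(j)$, splits the vertices among $n$ faces isomorphic to $\mathcal{QAP}_{n-1}$. They pointed out that branching to such faces keeps all polyhedral knowledge applicable throughout the search tree. Branching on a row or column is indeed a standard rule of exact solvers (Anstreicher et al., 2002; Hou et al., 2026).

This raises the question of which other branchings have the same property, and the question does not seem to have been asked. Here is an example. Take any graph on $\mathcal N$. Put $\tau$ into class $\tau(2)$ if $\tau(1)$ and $\tau(2)$ are adjacent, and into class $\tau(1)$ otherwise. Each of the $n$ classes is the vertex set of a face isomorphic to $\mathcal{QAP}_{n-1}$. We show that, for $n\geq 8$, a mild generalization of this example gives all decompositions.

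The closest earlier work concerns the linear assignment (Birkhoff) polytope. There, contracting a line with only two admissible entries is known to preserve the type of a face (Brualdi and Gibson, 1977; Billera and Sarangarajan, 1996; Paffenholz, 2015). Our copies of $\mathcal{QAP}_{n-1}$ are the quadratic counterparts of this operation. The main work is to prove that there are no others. Baumeister and Ladisch (2016) found the combinatorial symmetries of the Birkhoff polytope from its list of facets, but no such list is available for $\mathcal{QAP}_n$. We use instead the smallest faces that are not simplices. Maksimenko (2016, 2017) realized Boolean quadric polytopes as faces of QAP-polytopes, and QAP-polytopes as faces of other polytopes. These results construct embeddings and do not classify them.

Section 2 fixes the notation. Section 3 contains the rigidity theorem (Theorem 2). In Section 4 we list the copies of $\mathcal{QAP}_{n-1}$ and the decompositions (Theorems 8 and 9). Section 5 compares the resulting branching rules (Theorem 13).

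## 2 The Polytope $\mathcal{QAP}_n$

We use the graph $\mathcal G_n$ of Jünger and Kaibel (1997). Its *nodes* are the pairs $(i,j)\in\mathcal N^2$. A *line* is a row or a column, and two nodes form an *edge* if they share no line. The $n$-cliques are called *assignments* and are identified with permutations. For a set $P$ of nodes, $[P]$ is the set of assignments containing $P$. The indicator functions of $[v]$ and $[e]$, for a node $v$ and an edge $e$, are $x_v$ and $y_e$. They are the coordinates of the vertices of $\mathcal{QAP}_n$. We write $x(S)=\sum_{v\in S}x_v$ and identify faces with their sets of assignments.

By Theorem 15 of that paper, for $n\ge3$ the affine hull of $\mathcal{QAP}_n$ is given by

$$x(L)=1,\qquad x_v=\sum_{w\in L,\ \{v,w\}\text{ edge}}y_{\{v,w\}}\qquad(L\text{ a line},\ v\notin L),\tag{1}$$

and its dimension formula can be rewritten as

$$\dim\mathcal{QAP}_n=\binom{(n-1)(n-2)}2+\binom n2+1.\tag{2}$$

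A set $X$ of assignments is *closed* if it contains every assignment all of whose edges occur in members of $X$. A closed set is a face, obtained by setting $y_e=0$ for the edges that do not occur.

A *rectangle* $R$ consists of the four nodes in two rows and two columns. Its two diagonals are edges, called *mates*. If $\tau$ contains one of them, passing to the symmetric difference $\tau\triangle R$ is a *flip*. Two sets of nodes are *independent* if no line meets both.

A *copy* of $\mathcal{QAP}_m$ is a face combinatorially isomorphic to $\mathcal{QAP}_m$. A *decomposition* of $\mathcal{QAP}_n$ is a partition of the assignments into copies of $\mathcal{QAP}_{n-1}$. It necessarily has $n$ members.

## 3 The Copies of $\mathcal{QAP}_m$ in $\mathcal{QAP}_n$

### 3.1 Substitutions

Let $m\ge 2$. Partition the $2n$ lines of $\mathcal G_n$ into possibly empty classes $W_\ell$, one for each line $\ell$ of $\mathcal G_m$. For each node $u=(i,j)$ of $\mathcal G_m$, choose a *perfect matching* $M_u$ of $W_{\mathrm{row}_i}\cup W_{\mathrm{col}_j}$. By this we mean a set of nodes that meets each of these lines once and meets no other line. Then

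$$\varphi(\sigma)=\bigcup_{u\in\sigma}M_u$$

maps assignments of $\mathcal G_m$ to assignments of $\mathcal G_n$. We call $\varphi$ a *substitution*.

Since all the $M_u$ exist, the number of rows minus the number of columns has one value $s$ on all classes $W_{\mathrm{row}_i}$, and the value $-s$ on all classes $W_{\mathrm{col}_j}$. We call $s$ the *surplus*. Transposing $\mathcal G_m$ changes its sign.

**Proposition 1.** *Let $\varphi$ be a substitution with surplus $s$.*

*(i) $\varphi$ extends to a linear map with nonnegative coefficients.*

*(ii) If $s\ne0$, then $\varphi$ is an affine isomorphism from $\mathcal{QAP}_m$ onto a face of $\mathcal{QAP}_n$.*

*(iii) If $\varphi$ is injective and $n\le2m-3$, then $s=\pm1$.*

*Proof.* (i) The function $x_v\circ\varphi$ is the sum of the $x_u$ with $v\in M_u$. A product of two such sums is a sum of node and edge variables.

(ii) Let $u=(i,j)$. The class $W_{\mathrm{row}_i}$ has no perfect matching. So $M_u$ contains a node $v_u$ with one line in $W_{\mathrm{row}_i}$ and the other in $W_{\mathrm{col}_j}$. This node lies in no other $M_{u'}$. Hence $x_u=x_{v_u}\circ\varphi$ and $y_{\{u,u'\}}=y_{\{v_u,v_{u'}\}}\circ\varphi$, and $\varphi$ has a linear inverse on its image.

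To see that the image is closed, let all edges of $\tau$ occur in it. For every $i$, some node $v\in\tau$ has exactly one line in $W_{\mathrm{row}_i}$. Then $v$ lies in exactly one set $M_u$. Here $u=(i,j)$, where $W_{\mathrm{col}_j}$ contains the other line of $v$. Every node of $\tau$ occurs together with $v$, and hence with all of $M_u$, in some $\varphi(\sigma)$. Thus $M_u\subseteq\tau$. Different $i$ give different $j$, since $\tau$ matches a line of $W_{\mathrm{col}_j}$ into $W_{\mathrm{row}_i}$. So $\tau$ is in the image.

(iii) If $|s|\ge2$, every class has at least two lines, and $n\ge2m$. Let $s=0$, so that all classes have even size. If at most two classes are empty, then $n\ge2m-2$. Otherwise we may assume that the classes of two rows $i,k$ are empty. By injectivity, $M_{(i,j)}=M_{(k,j)}$ for at most one $j$. So $m-1$ column classes have two different perfect matchings, and hence at least four lines. Again $n\geq 2m-2$. □

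**Theorem 2.** *Let $m\ge7$ and $m\le n<2(m-3)(m-4)$. Every combinatorial isomorphism from $\mathcal{QAP}_m$ onto a face of $\mathcal{QAP}_n$ is a substitution, and hence an affine isomorphism. If $n\le2m-3$, the copies of $\mathcal{QAP}_m$ in $\mathcal{QAP}_n$ are precisely the images of the substitutions with surplus $1$.*

The proof occupies the next two subsections.

### 3.2 The Smallest Faces That Are Not Simplices

Let $\tau$ be an assignment. Let $\Delta_1,\Delta_2,\Delta_3$ be nonempty, pairwise independent sets such that each $\tau\triangle\Delta_a$ is an assignment. We call the eight assignments

$$\tau\triangle\bigcup_{a\in S}\Delta_a\qquad(S\subseteq\{1,2,3\})$$

a *cube*. A cube is closed, because a node of $\Delta_a\cap\tau$ never occurs together with a node of $\Delta_a\setminus\tau$.

On a cube, the coordinates span the polynomials of degree at most two in three bits. So its vertices have exactly one affine dependency up to scaling, with coefficients $(-1)^{|S|}$. The two parity classes are therefore the minimal subsets of the cube that are not faces. In particular, they are determined by the face lattice.

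**Lemma 3.** *Every affinely dependent set $Q$ of at most eight assignments is a cube.*

*Proof.* Take a dependency with coprime integer coefficients and reduce it modulo $2$. Regard assignments as points $x\in\mathbb F_2^{N}$, where $N=n^2$. We obtain a nonempty subset of $Q$ on which every polynomial of degree at most two sums to zero. This subset is a nonzero word of the Reed–Muller code of order $N-3$. Such words have weight at least eight, and those of weight eight are the three-dimensional affine subspaces (MacWilliams and Sloane, 1977, Chapter 13). Hence we may identify $Q$ with $\mathbb F_2^3$ so that every $x_v$ is an affine function.

A nonconstant affine function equals $1$ at four points. Thus a line contains either no node with nonconstant $x_v$, or exactly two, with complementary functions. Let $\Lambda$ be the set of nonzero linear parts of the $x_v$. It spans the dual of $\mathbb F_2^3$, since the eight assignments are distinct.

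Over the reals, the coordinate functions span the characters indexed by $\{0\}\cup\Lambda\cup(\Lambda+\Lambda)$. As $Q$ is dependent, some index $\mu$ is missing. Then $\Lambda$ contains at most one element of each of the three pairs $\{\lambda,\lambda+\mu\}$ with $\lambda\neq0,\mu$. So $\Lambda$ is a basis. Grouping the nodes by their linear parts gives $\Delta_1,\Delta_2,\Delta_3$. □

### 3.3 The Proof of Theorem 2

Let $\varphi$ be a combinatorial isomorphism as in the theorem. By Lemma 3, it maps cubes to cubes, and it respects their partitions into parity classes.

**Lemma 4.** *Let $\sigma$ contain a diagonal of a rectangle $R$ of $\mathcal G_m$. The set $\Delta(R)=\varphi(\sigma)\triangle\varphi(\sigma\triangle R)$ depends only on $R$. If $R$ and $R'$ are independent, then so are $\Delta(R)$ and $\Delta(R')$.*

*Proof.* Let $\sigma$ contain diagonals of independent rectangles $R,R'$. It has at least three further nodes, so a third flip can be chosen in two ways. Hence

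$$\{\sigma,\ \sigma\triangle R,\ \sigma\triangle R',\ \sigma\triangle R\triangle R'\}$$

is the intersection of two cubes. Its image is a four-element intersection of two affine subspaces over $\mathbb F_2$, and so sums to zero modulo $2$. Therefore $\varphi(\sigma)\triangle\varphi(\sigma\triangle R)$ does not change when $\sigma$ is flipped on $R'$. Such flips, together with the flip on $R$, connect all assignments containing a diagonal of $R$. This proves the first claim.

Three pairwise independent rectangles generate a cube. Let its image be generated by $\Delta_1,\Delta_2,\Delta_3$. Since parity is respected, the sets $\Delta(\cdot)$ of the three rectangles are three different members of

$$\Delta_1,\quad\Delta_2,\quad\Delta_3,\quad\Delta_1\cup\Delta_2\cup\Delta_3.\tag{3}$$

Suppose the second claim fails. By (3), there are independent $R,R'$ with $\Delta(R')\subsetneq\Delta(R)$. Again by (3), $\Delta(R'')\subsetneq\Delta(R)$ for every $R''$ independent of both.

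Consider the graph on the rectangles independent of $R$ in which independent rectangles are adjacent. It is the direct product of two Kneser graphs $K(m-2,2)$. For $m\ge7$ these are connected and not bipartite, so their product is connected. It follows that $\Delta(R'')\subseteq\Delta(R)$ for every $R''$ independent of $R$.

Let $e$ be a diagonal of $R$. The face $[e]$ is a copy of $\mathcal{QAP}_{m-2}$, and all members of $\varphi([e])$ agree outside $\Delta(R)$. Viewed as a subgraph of $K_{n,n}$, the set $\Delta(R)$ consists of $t\le n/2$ disjoint cycles. A member of $\varphi([e])$ is determined by one bit per cycle, and its coordinates have degree at most two in these bits. With $q=(m-3)(m-4)>t$, we obtain from (2)

$$\dim\varphi([e])\le\binom{t+1}2\le\binom q2<\dim\mathcal{QAP}_{m-2},$$

a contradiction. □

The last paragraph of the next proof is the argument of Ellis et al. (2011) for Boolean functions of degree one.

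**Lemma 5.** *For every node $v$ of $\mathcal G_n$ there is a subset $S_v$ of a line of $\mathcal G_m$ with $x_v\circ\varphi=x(S_v)$.*

*Proof.* Put $f=x_v\circ\varphi$, and let $e$ be a diagonal of $R$. If $v\notin\Delta(R)$, a flip on $R$ never changes $f$. If $v\in\Delta(R)$, then by Lemma 4 the function $f$ is constant on $[e]$, and likewise for the mate of $e$. In both cases, the change caused by replacing $e$ with its mate depends only on $e$.

Linear functions of $x$ share this property. Subtract from $f$ a combination of the $x_{(k,l)}$ with $k,l\ge2$ so that the resulting function $g$ is unchanged by all flips on rectangles containing $(1,1)$. Write $\delta(e)$ for the change of $g$ when $e$ is replaced with its mate.

Fix distinct $j,l\ge2$, and let $i,k\ge2$ be distinct. Start from an assignment containing $(1,j),(i,l),(k,1)$. Flipping $\{(1,j),(i,l)\}$ has the same result as successively flipping

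$$\{(1,j),(k,1)\},\qquad\{(k,j),(i,l)\},\qquad\{(1,1),(k,l)\}.$$

The first and last of these three flips leave $g$ unchanged. So $\delta(\{(k,j),(i,l)\})=d_i$ is independent of $k$. Passing to the mate gives $d_i=-d_k$ for all $i\neq k$. As there are at least three indices, all $d_i$ vanish.

Thus $g$ is constant on $[(1,1)]$. Every other assignment reaches this set by one flip on a rectangle containing $(1,1)$, so $g$ is constant. Hence $f$ is linear in $x$.

Since $f\ge0$ on the Birkhoff polytope, linear programming duality gives $f=\sum b_ux_u$ with $b\ge0$. If $b_u>0$, then $f=1$ on $[u]$, and $f-x_u$ is again linear and $0/1$-valued. By induction, $f=x(S)$, where the sets $[u]$, $u\in S$, are pairwise disjoint. Any two nodes of $S$ then share a line, so $S$ lies in one line. □

*Proof of Theorem 2.* For a line $L$ of $\mathcal G_n$ we have $\sum_{v\in L}x(S_v)=1$. So the sets $[u]$, taken over $v\in L$ and $u\in S_v$, partition the assignments of $\mathcal G_m$. Hence the sets $S_v$, $v\in L$, partition a line $\omega(L)$ of $\mathcal G_m$. Put

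$$W_\ell=\omega^{-1}(\ell),\qquad M_u=\{v\mid u\in S_v\}.$$

A line $L$ meets $M_u$ once if $u\in\omega(L)$, and not at all otherwise. So these data define a substitution, and it equals $\varphi$. By Proposition 1(i), $\varphi$ is an affine map onto a polytope of the same dimension, hence an affine isomorphism. The last assertion follows from parts (ii) and (iii) of that proposition. □

For $m=n$ and surplus $\pm1$, all classes are singletons. This gives the following.

**Corollary 6.** *For $n\ge7$, the combinatorial symmetry group of $\mathcal{QAP}_n$ is generated by row permutations, column permutations and transposition.*

**Remark 7.** The restrictions in Theorem 2 have the following reasons.

(i) Surplus $0$ occurs for $n=2m-2$. The star-transformation deletes the last row and column of a permutation matrix and leaves a matrix $X$ of order $m-1$. Map $X$ to $\left(\begin{smallmatrix}X&D\\D'&X^{T}\end{smallmatrix}\right)$, where the diagonal $0/1$-matrices $D,D'$ fill the empty lines. This is a substitution with surplus $0$ and an isomorphism onto a closed set.

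(ii) For $n=2(m-1)^2$ the first assertion fails. The star-polytope is a face of the Boolean quadric polytope on $(m-1)^2$ variables. The latter is a face of $\mathcal{QAP}_n$, by means of $2\times2$ diagonal blocks (Maksimenko, 2016). Being isomorphic to a cut polytope (De Simone, 1989), it has the symmetry that replaces $x_u$ with $x_u+x_{u_0}\bmod2$ for all $u\ne u_0$. The composite embedding has coordinates that are not linear in $x$, so it is not a substitution.

(iii) For $m=4$ the theorem fails. The only affine dependency among the vertices of $\mathcal{QAP}_4$ is the sign, so every permutation of the even assignments is a combinatorial symmetry.

## 4 All Inductive Constructions

### 4.1 The Copies of $\mathcal{QAP}_{n-1}$

Let $v$ be a node, and let $\Phi$ be a set of neighbors of $v$ contained in one line. An assignment in $[v]$ contains at most one node $w\in\Phi$. If it does contain one, replace $\{v,w\}$ with its mate. Denote the resulting set of $(n-1)!$ assignments by $\mathcal F(v,\Phi)$, and call $v$ the *base* of this representation. The faces used by Jünger and Kaibel are $\mathcal F(v,\emptyset)=[v]$.

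Let $i\neq k$, and split $\mathcal N\setminus\{c\}$ into sets $A$ and $B$. The *row face* on the rows $i,k$ with *center* $c$ is

$$\mathcal H_{ik}(c,A)=\mathcal F((i,c),\{k\}\times A)=\{\tau\mid\tau(i)=c,\ \tau(k)\in B\}\cup\{\tau\mid\tau(k)=c,\ \tau(i)\in A\}.$$

Note that $\mathcal H_{ik}(c,A)=\mathcal H_{ki}(c,B)$. This set is the union of the sets $[e]$ over its $n-1$ *defining edges*

$$\{(i,c),(k,j)\}\quad(j\in B),\qquad\{(i,j),(k,c)\}\quad(j\in A).$$

Its *complement* is $\mathcal H_{ik}(c,B)$. It is *wide* if $|A|,|B|\ge2$, and *narrow* otherwise. *Column faces* are defined by transposition. The narrow faces are the $\mathcal F(v,\Phi)$ with $|\Phi|\le1$. They are both row faces and column faces.

**Theorem 8.** *For $n\ge3$, every $\mathcal F(v,\Phi)$ is a face affinely isomorphic to $\mathcal{QAP}_{n-1}$. For $n\ge8$ there are no other copies of $\mathcal{QAP}_{n-1}$, and their number is*

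$$n^2\left((n-1)2^{n-1}-n^2+2\right).$$

*Proof.* In a substitution with surplus $1$ and $m=n-1$, all classes have odd size. So one class has three lines and the others are singletons. Up to transposition, the large class is $\{\mathrm{row}_i,\mathrm{row}_k,\mathrm{col}_c\}$. The only further choice is, for each $j\ne c$, one of the two mates on the rows $i,k$ and the columns $c,j$. The images are thus exactly the row and column faces. Now apply Proposition 1 and Theorem 2.

There are $n^2$ faces $[v]$, $n^2(n-1)^2$ faces $\mathcal F(v,\{w\})$, and $2\binom n2n(2^{n-1}-2n)$ wide faces. They are distinguished by the nodes they use. Indeed, the lines with exactly two used nodes are, respectively, none, the two lines through $v$, and the center. The used nodes in these lines, and in row $i$ for a wide row face, determine the remaining data. Adding the three numbers gives the formula. □

### 4.2 Flip Systems

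A *flip system along row $i$* is a family $(\Phi_c)_{c\in\mathcal N}$, where $\Phi_c$ is a set of neighbors of $(i,c)$ contained in one line, such that

$$(k,j)\in\Phi_c\iff(k,c)\in\Phi_j.\tag{4}$$

Its faces are the $\mathcal F((i,c),\Phi_c)$. Flip systems along a column are defined by transposition.

Flip systems are easy to list. Join $c$ and $j$ by an edge labeled $k$ whenever (4) holds with both sides true. At each vertex, all edges have the same label or all have the same other end. So every component of this multigraph is either a simple graph with a single label, or a pair of vertices joined by an arbitrary set of labels. Conversely, every such multigraph with labels in $\mathcal N\setminus\{i\}$ defines a flip system.

**Theorem 9.** *For $n\ge3$, the faces of every flip system form a decomposition of $\mathcal{QAP}_n$. For $n\ge8$, every decomposition arises in this way.*

We prepare the proof with two lemmas, in which $n\ge8$.

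**Lemma 10.** *Suppose the faces $\mathcal F_c=\mathcal F((i,c),\Phi_c)$, $c\in\mathcal N$, are pairwise disjoint, and each $\Phi_c$ lies in a row. Then (4) holds.*

*Proof.* Call $(c,j,k)$ a violation if $(k,j)\in\Phi_c$ and $(k,c)\notin\Phi_j$. In that case $[(i,j),(k,c)]\subseteq\mathcal F_c$. Every assignment in this set must meet $\Phi_j$, since it would otherwise lie in $\mathcal F_j$. Hence, for some row $s\ne k$, the set $\Phi_j$ contains all $(s,l)$ with $l\ne c,j$.

Fix such an $l$. If $(s,j)\in\Phi_l$, then $\mathcal F_l\supseteq[(i,j),(s,l)]$ meets $\mathcal F_c$. So $(j,l,s)$ is a violation as well. Hence, for some row $s'\ne s$, the set $\Phi_l$ contains all $(s',l')$ with $l'\ne j,l$. For $l'\notin\{c,j,l\}$, the faces

$$\mathcal F_j\supseteq[(i,l'),(s,j)]\quad\text{and}\quad\mathcal F_l\supseteq[(i,l'),(s',l)]$$

now intersect, a contradiction. □

**Lemma 11.** *Let $\mathcal F=\mathcal H_{ik}(c,A)$ be wide, with complement $\overline{\mathcal F}$. Up to exchanging $(i,B)$ with $(k,A)$, every row or column face $\mathcal F'$ disjoint from $\mathcal F$ has one of the following types.*

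*(a) It is a row face on the rows $i,k$.*

*(b) It is $\mathcal H_{ik'}(c',A')$ with $k'\ne k$ and $\{c'\}\cup A'\subseteq B$.*

*(c) It is a wide column face with center $i$ and both columns in $B$.*

*(d) It is $\mathcal F((r,c),\Phi)$, where $r\notin\{i,k\}$ and $\Phi$ misses the rows $i,k$.*

*Let $\mathcal D$ be a decomposition containing $\mathcal F$. If $\overline{\mathcal F}\in\mathcal D$, all remaining members have type (d). If $\overline{\mathcal F}\notin\mathcal D$, no member has type (d), and every member other than $\mathcal F$ meets $\overline{\mathcal F}$.*

*Proof.* The nodes not used by $\mathcal F$ form the set

$$Z=\{(r,c)\mid r\ne i,k\}\cup(\{i\}\times B)\cup(\{k\}\times A).$$

Suppose an edge $e$ misses $Z$ and does not lie within the rows $i,k$. Then $[e]$ meets $\mathcal F$. Indeed, if $e$ contains $(i,j)$ with $j\in A$, add $(k,c)$. If it contains $(i,c)$, add a suitable $(k,j)$ with $j\in B$, using $|B|\ge2$. Row $k$ is symmetric. If $e$ misses both rows, add a suitable defining edge of $\mathcal F$. Consequently, every defining edge of $\mathcal F'$ meets $Z$ or lies within the rows $i,k$.

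First let $\mathcal F'$ be a row face with center $c'$, not of type (a). If both its rows are outside $\{i,k\}$, all its defining edges meet column $c$. Then $c'=c$, and we have type (d). Otherwise we may write $\mathcal F'=\mathcal H_{ik'}(c',A')$ with $k'\ne k$. Let $B'=\mathcal N\setminus(A'\cup\{c'\})$.

- If $c'=c$, the edges $\{(i,c),(k',j)\}$ miss $Z$. So $B'=\emptyset$, and $\mathcal F'=[(k',c)]$ has type (d).
- If $c'\ne c$, the edges $\{(i,j),(k',c')\}$, $j\in A'$, force $A'\subseteq B$. Any $j\in A\setminus\{c'\}$ then lies in $B'$, and the edge $\{(i,c'),(k',j)\}$ forces $c'\in B$. This is type (b).

Now let $\mathcal F'$ be a wide column face with center $r$ and columns $j,l$.

- If $r\notin\{i,k\}$, a defining edge that misses the rows $i,k$ must meet column $c$, say $j=c$. The edges $\{(r,l),(i,c)\}$ and $\{(r,l),(k,c)\}$ miss $Z$ and are not defining. This gives type (d).
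- Otherwise, say $r=i$. By wideness there are defining edges $\{(i,j),(s,l)\}$ and $\{(i,l),(s',j)\}$ with $s,s'\ne k$. The first misses $Z$ if $j=c$, and the second does if $l=c$. So $j,l\ne c$, and then $j,l\in B$. This is type (c).

For the last assertions, note that $\mathcal F\cup\overline{\mathcal F}=[(i,c)]\cup[(k,c)]$. A face of type (d) misses this set. A face of type (a) other than $\overline{\mathcal F}$ has a center $c'\ne c$. It meets $\overline{\mathcal F}$ in $[e]$, where $e$ is its defining edge on the columns $c,c'$. A face of type (b) or (c) has a base $(i,c')$, and its flips involve only columns in $B$. It meets $\overline{\mathcal F}$ in the image of $[(i,c'),(k,c)]$ under these flips.

Thus every face of type (a), (b) or (c) other than $\overline{\mathcal F}$ contains exactly $(n-2)!$ members of $\overline{\mathcal F}$. Since $|\overline{\mathcal F}|=(n-1)\cdot(n-2)!$ and $\mathcal D$ has $n-1$ members besides $\mathcal F$, both assertions follow. □

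*Proof of Theorem 9.* Given a flip system along row $i$, flip each assignment $\tau$ as prescribed by $\Phi_{\tau(i)}$. By (4), this map is an involution. It carries the partition into the sets $[(i,c)]$ to the faces of the system. This proves the first assertion.

Now let $n\ge8$, and let $\mathcal D$ be a decomposition. By Theorem 8, it consists of row and column faces. We distinguish three cases and transpose when convenient.

**Case 1: $\mathcal D$ contains a wide face and its complement.** Let these be $\mathcal H_{ik}(c,A)$ and $\mathcal H_{ik}(c,B)$. All other members have type (d). Each of them is therefore either a wide row face with center $c$, or can be written in the form (d) with $\Phi$ in a column. The complement of such a wide row face misses $\mathcal H_{ik}(c,A)$, so it belongs to $\mathcal D$ by Lemma 11.

Replace every complementary pair of wide row faces, say on the rows $r,r'$, with $[(r,c)]$ and $[(r',c)]$. In the new decomposition, every face is some $\mathcal F((r,c),\Phi)$, where $\Phi$ lies in a column and misses the rows $i,k$. The bases $(i,c)$ and $(k,c)$ occur once each. Two faces with another common base would intersect, since we can give the columns of their sets $\Phi$ to the rows $i,k$. So the bases are distinct. By Lemma 10, transposed, we have a flip system along column $c$.

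Restoring a pair $\mathcal H_{rr'}(c,A')$, $\mathcal H_{r'r}(c,A')$ replaces $\Phi_r=\Phi_{r'}=\emptyset$ with $\{r'\}\times A'$ and $\{r\}\times A'$. The result is again a flip system.

**Case 2: $\mathcal D$ contains a wide face, but Case 1 does not apply.** Let $\mathcal F=\mathcal H_{ik}(c,A)\in\mathcal D$ be wide. No member has type (d). No member $\mathcal F'$ has type (c) either. Otherwise its complement would consist of assignments with $\tau(i)\in B$, or of assignments with $\tau(k)\in A$. It would then miss $\mathcal F$, contrary to Lemma 11 applied to $\mathcal F'$.

The two variants of type (b) cannot both occur. Consider $\mathcal H_{ik'}(c',A')$ with $\{c'\}\cup A'\subseteq B$ and $\mathcal H_{kk''}(c'',A'')$ with $\{c''\}\cup A''\subseteq A$. They share any assignment with

$$\tau(i)=c',\quad\tau(k)=c'',\quad\tau(k')=c,\quad\text{and}\quad\tau(k'')\in B\setminus\{c'\}\ \text{ if }k''\ne k'.$$

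So we may assume that all members are row faces using row $i$.

Only $\mathcal F$ has center $c$. For $c'\ne c$, let $e$ be the defining edge of $\overline{\mathcal F}$ on the columns $c,c'$. A member of type (a) with center $c'$ contains $[e]$. A member $\mathcal H_{ik'}(c',A')$ of type (b) contains all $\tau\in[e]$ with $\tau(k')\in A$. Since $|A|\ge2$, any two members with center $c'$ would intersect. The centers are therefore distinct, and Lemma 10 applies.

**Case 3: all members are narrow.** Write them as $\mathcal F(v,\Phi_v)$ with $|\Phi_v|\le1$. Two such faces with the same base intersect. Two with adjacent bases $v,v'$ intersect unless $v'\in\Phi_v$ or $v\in\Phi_{v'}$. So the $n$ bases are distinct and span at most $n$ edges.

Let $p$ be the largest number of bases on a line, say on row $i$. If $p\le2$, the bases span at least $n(n-3)/2>n$ edges. If $3\le p\le n-2$, they span at least $(n-p)(p-1)\ge2(n-3)>n$ edges. If $p=n$, Lemma 10 applies.

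It remains to treat $p=n-1$. Let $w=(k,j)$ be the base outside row $i$, and let $(i,c_0)$ be the node of row $i$ that is not a base. At least $n-3$ members have the form $\mathcal F((i,c),\{w\})$.

If $c_0\ne j$, these members miss $[(i,c_0)]$. Each of the at most three others contains at most $(n-2)!$ assignments from $[(i,c_0)]$, which is too few to cover it. Hence $c_0=j$.

If $\Phi_w=\{(s,l)\}$ with $s\ne i$, choose a member $\mathcal F((i,c),\{w\})$ with $c\ne l$. It meets $\mathcal F(w,\Phi_w)$ in $[(i,c),(k,l),(s,j)]$, which is impossible. So $\Phi_w$ lies in row $i$, and $\mathcal F(w,\Phi_w)$ is a row face on the rows $i,k$ with center $j$. Once more, Lemma 10 applies. □

**Corollary 12.** *The polytope $\mathcal{QAP}_n$ has $2^{(1/2+o(1))n^2}$ decompositions.*

*Proof.* The example in the introduction gives $2^{\binom n2}$ different decompositions. For the upper bound, choose a line in $2n$ ways and the vertex sets of the components of the multigraph in at most $n^n$ ways. A component with $s$ vertices can be chosen in at most $n2^{sn/2}$ ways. □

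## 5 Consequences for Branching

Branching by a flip system is cheap, since Proposition 1(i) gives the costs of the subproblems explicitly. We call this *flip branching*. Using only the $2n$ classical decompositions is *line branching*.

Let $\mathcal A_n$ be the set of nonnegative solutions of (1). A *relaxation* is a sequence of closed convex sets $\mathcal R_n$ with the following properties.

- We have $\mathcal{QAP}_n\subseteq\mathcal R_n\subseteq\mathcal A_n$.
- Each $\mathcal R_n$ is invariant under row and column permutations and transposition.
- The standard embeddings of $\mathcal{QAP}_{n-1}$ onto the faces $[v]$ map $\mathcal R_{n-1}$ into $\mathcal R_n$.

Examples are $\mathcal A_n$ itself and its usual linear and semidefinite strengthenings of a fixed level. The *bound* of a subproblem of order $n'$ is the minimum of its objective function over $\mathcal R_{n'}$. A branching tree is *complete* if the bound at every leaf is at least the optimal value of the instance.

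The next proof uses disjoint copies of a small hard instance, a standard device (see, e.g., Basu et al., 2023). Hwang and Mitchell (2005) proved an analogous separation of two branching rules in constraint satisfaction.

**Theorem 13.** *Let $(\mathcal R_n)$ be a relaxation with $\mathcal R_g\ne\mathcal{QAP}_g$ for some $g$. For every $p\ge1$ there is an instance of order $n=3gp$ such that*

*(i) every complete line branching tree has at least $2^p$ leaves;*

*(ii) some flip branching tree with $O(n^2)$ subproblems is complete, even for the relaxation $(\mathcal A_n)$.*

*The implied constant depends only on $g$.*

*Proof.* Choose a linear function $\gamma$ with $\gamma\ge1$ on $\mathcal{QAP}_g$ and $\gamma<0$ at some point of $\mathcal R_g$. Let $K$ be the sum of the absolute values of its coefficients, and put $\lambda=K+1$.

Divide the rows and columns into $p$ diagonal blocks of order $3g$, each indexed by $0,\dots,3g-1$. Within a block, let $O=\{0,\dots,g-1\}^2$ and, computing modulo $3g$,

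$$T_0=O\cup\{(r,r)\mid r\ge g\},\qquad T_1=\{(r,r+g)\mid r\},\qquad T_2=\{(r,r+2g)\mid r\}.$$

Let $\pi$ be the sum of the following variables: the $x_v$ for all nodes in the rows of the block that lie outside $T_0\cup T_1\cup T_2$, and the $y_e$ for all edges joining two different sets $T_a$. The cost of block $t$ is $f_t=\gamma+\lambda\pi$, with $\gamma$ evaluated on $O$. The objective function is

$$\sum_{t=1}^p\lambda^{p-t}f_t .$$

On an assignment, $f_t=0$ if the block uses $T_1$ or $T_2$, and $f_t\ge1$ otherwise. So the optimal value is $0$, and there are $2^p$ optimal assignments.

(i) Suppose a leaf contains two optimal assignments, differing in block $t$. Since $T_1\cap T_2=\emptyset$, no node in the lines of that block has been fixed. Fix all other blocks as in one of the two assignments, and fix the nodes of $T_0\setminus O$ in block $t$. We reach a subproblem of order $g$ with objective function $\lambda^{p-t}\gamma$, whose bound is negative. By the third property of a relaxation, the bound at the leaf is negative too. So every leaf of a complete tree contains at most one optimal assignment.

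(ii) By Proposition 1(i) and (1), the set $\mathcal A_{n'}$ of a subproblem maps into $\mathcal A_n$. Coordinates that are constant on the corresponding face keep their values on the image. On $\mathcal A_n$ we have $f_t\ge-K$, and:

- If $\pi\ge1$, then $f_t\ge1$.
- If $x$ vanishes on the nodes of $O$ in row $0$, then $f_t\ge0$. Indeed, (1) with $L=\mathrm{row}_0$ shows that every coordinate belonging to $O$ is then at most $\pi$.

Treat the blocks in the order $t=1,\dots,p$. In block $t$, branch by the flip system along row $0$ with

$$\Phi_g=\{(2g,2g)\},\qquad\Phi_{2g}=\{(2g,g)\},$$

and all other sets empty. The child $\mathcal F((0,g),\Phi_g)$ contains all remaining assignments that use $T_1$ or $T_2$ in this block. In it, row $0$ uses only the columns $g$ and $2g$, so $f_t\ge0$. From this child we continue with block $t+1$. After block $p$, the bound is at least $0$.

In every other child, fix the rows of block $t$ one after another by line branching. Stop as soon as one of them has received a column outside the block, or all of them are fixed. Then $f_t\ge1$, while $f_s\ge0$ for $s<t$. The bound is thus at least

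$$\lambda^{p-t}-K\sum_{s>t}\lambda^{p-s}=1 .$$

For each block we have branched a number of times that is bounded in terms of $g$, and each branching has at most $n$ children. □

## 6 Conclusions

For $n\ge8$, the inductive constructions of $\mathcal{QAP}_n$ are exactly those given by flip systems. They form a much larger family than the classical ones, they keep the facet-defining inequalities of the smaller polytopes applicable, and they can be exponentially more efficient.

Theorem 13 concerns constructed instances and compares only rules that stay within the class of QAP-polytopes. It makes no claim about branching on single variables, and the practical value of flip branching remains to be tested. We have also not settled Theorem 2 for $m=5,6$, nor determined which substitutions with surplus $0$ yield copies.
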